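# Zero-Shot Domain Adaptation: What a Random Shared Vocabulary Is Worth

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A predictor trained in one domain must often be used in another where most of the useful features are new. Guarantees for doing so without target labels have relied on structure, such as multiple views, that ties the new features to the shared ones. We allow an arbitrary target distribution. We assume instead that the task is the same in both domains and that each feature is shared independently at random.

Suppose each input uses at most $r$ features, source labels are unlimited, and the true rule lies in a class of $2^d$ binary classifiers. For every target distribution, we characterize the zero-shot error in the worst case over such classes. It is the largest target mass that can be covered by a family of phrases of which at most $d$ are shared in expectation. This holds up to constant factors, an additive $e^{-d}$, and a factor polylogarithmic in $d$ and $r$ in the sharing probabilities. The lower bound needs these probabilities to be at most $1/2$. The upper bound rests on a new large deviation form of the spread lemma.

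For linear predictors with bounded coefficients, binary labels and predictions bounded by a constant below $1/\sqrt2$, we give a matrix inequality under which the shared features are at least as informative as $n$ labeled target examples, for every hypothesis class. For bags of words, $n/2$ shared words sampled in proportion to frequency suffice.

## 1. Introduction

Most of learning theory assumes that training and test data use the same features. In applications this often fails. Reviews of kitchen appliances contain words that never occur in reviews of books, and records from a new hospital contain codes that the old hospital never used. The source data then give no direct evidence about the features that matter most on the target.

Blitzer, Foster and Kakade [2009] showed that *zero-shot* learning, with no target labels, is nevertheless possible. They assume that the optimal predictor is linear, that it lies in a low dimensional space learnable from two views of unlabeled data, and that the shared features satisfy a rank condition. They also observe that some assumption is unavoidable. This leaves a basic question. For a given target distribution, with no views and no linearity, how much can be learned about novel features from shared ones?

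We answer this question when the shared vocabulary is random. This is a substantive assumption, which fails if the source systematically omits the informative words. But it concerns only which features are shared, and places no restriction on how the features depend on each other.

An example shows why it helps. Suppose the expected rating of a review is the average of the scores of its words, and the source has taught us the scores of some random words. Take one such word, draw an unlabeled target review in proportion to how much it uses that word, and label the review by a coin whose mean is the word's score. If the word was sampled by frequency, the result is distributed exactly as a labeled target example. So a shared word is as good as a target label.

For a nonlinear rule, the source helps only through inputs written entirely in the shared vocabulary. These may have exponentially small target probability, and they overlap heavily. Whether they represent the target depends on how freely its words combine. We prove three main results.

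- **Arbitrary classifiers (Theorem 3).** One covering quantity gives upper and lower bounds on the zero-shot error for every target distribution. The bounds match up to polylogarithmic factors in the sharing probabilities.
- **A large deviation spread lemma (Theorem 4).** This gives the exponentially small failure probability needed to handle a whole class at once.
- **Linear predictors (Theorem 9).** We find the exchange rate between shared features and binary target labels. Its constant is sharp when predictions and sharing probabilities are small and the inputs have small $\ell_1$ norm.

These results concern information. They assume unlimited source labels and make no claim about running time. For linear predictors we also give an efficient estimator that uses finite source data (Theorem 10).

### 1.1. Related Work

The closest work is that of Blitzer, Foster and Kakade [2009], continued in Blitzer, Kakade and Foster [2011]. General bounds for adaptation take a discrepancy or transfer exponent between the domains as given [Ben-David et al., 2007, Hanneke and Kpotufe, 2019], and without some such relation adaptation is impossible [Ben-David et al., 2010]. Recent work on transfer between feature sets uses causal structure [Guo et al., 2023] or target labels [Kwon and Ham, 2026].

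Krupka and Tishby [2008] treat the observed features as a random sample, in order to show that clusterings generalize to unobserved features. Druck et al. [2008] train classifiers from labeled features. In restriction access [Dvir et al., 2012], a fresh set of coordinates is hidden in each example. Here a single set is hidden once and for all.

The spread lemma is due to Alweiss et al. [2021] and Frankston et al. [2021]; see also Park and Pham [2024]. To reach failure probability $e^{-N}$ under the hypothesis of Theorem 4, its sharpest form [Bell, 2023] loses a factor of order $N+\log r$ in the sampling rate. Janson's inequality [1990] loses a factor of order $r$. Campos and Samotij [2024] prove a related statement about covers, with a loss polynomial in $r$. Our loss is polylogarithmic in both $N$ and $r$. We know of no earlier bound of this kind.

We borrow several tools. The resampling in Lemma 5 follows Rao [2020] and Mossel et al. [2022]. Lemmas 6 and 7 are versions of global hypercontractivity [Keevash et al., 2024, Keller et al., 2023]. Lemma 8 is a one-sided variant of Marton's coupling [1986]. Theorem 9 uses the "less noisy" comparison of channels [Körner and Marton, 1977, Makur and Polyanskiy, 2018]. We prove the versions we need.

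## 2. The Setting

The features are indexed by $[p]=\{1,\dots,p\}$. Each input $x$ uses a set of features $\mathrm{supp}(x)\subseteq[p]$. Target inputs are drawn from a distribution $P$. The source uses only the features in a *shared vocabulary* $S\subseteq[p]$.

**Assumption 1.** *(Identical Tasks) There is a function $f^*$ with $\mathbb E[Y\mid X=x]=f^*(x)$ in both domains.*

**Assumption 2.** *(Random Sharing) Each feature $j$ belongs to $S$ independently, with probability $\rho_j\in(0,1)$. The distribution $P$, the function $f^*$ and the hypothesis class are fixed before $S$ is drawn.*

A random set of this kind is said to have *rates* $\rho$. For a vector $u$ and a set $T$, we write $u^T=\prod_{j\in T}u_j$. Logarithms are natural unless a base is shown.

**Definition.** An input $x$ is *visible* if $\mathrm{supp}(x)\subseteq S$. A *phrase* is a nonempty set $T\subseteq[p]$. It is *shared* if $T\subseteq S$, which has probability $\rho^T$.

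Features that are certain to be shared can simply be left out of the supports.

### 2.1. Hypothesis Classes and Unlabeled Data

As in supervised learning, generalization requires a hypothesis class or a prior. Ours is arbitrary, and it may depend on $P$ or on an unlabeled target sample. For instance, it may consist of predictors built on a multi-view projection or on word embeddings. The question is what the source can teach us about a member of that class.

## 3. Transfer with Arbitrary Classifiers

In this section the input space is countable, labels are deterministic and binary, and $|\mathrm{supp}(x)|\le r$ for all $x$, where $r\ge1$. We first state the characterization. The next subsection proves the probabilistic theorem behind it.

### 3.1. Transfer with Perfect Source Knowledge

Suppose the source has full support on the visible inputs and we have unlimited source labels. Then we know $f^*$ on the visible inputs, and we may choose any $f$ in the class that satisfies

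$$f(x)=f^*(x)\quad\text{for all visible }x. \tag{1}$$

The error of $f$ is $P(f(X)\ne f^*(X))$.

**Definition.** The *cost* of a family $\mathcal G$ of phrases is $\sum_{T\in\mathcal G}\rho^T$, the expected number of its phrases that are shared. The family *covers* $x$ if some $T\in\mathcal G$ lies in $\mathrm{supp}(x)$. Let

$$\mu(d,\rho)=\max\{P(\mathcal G\text{ covers }X):\ \mathcal G\text{ has cost at most }d\}.$$

**Theorem 3.** *(Zero-Shot Error) Suppose Assumptions 1 and 2 hold, and let $d\ge1$ be an integer. There is a number $L=O(\log(2r)\log^2(2dr))$, depending only on $d$ and $r$, such that for every $P$:*

- *(Upper Bound) Let $|\mathcal F|\le2^d$ and $f^*\in\mathcal F$. With probability at least $1-e^{-d}$, every $f\in\mathcal F$ satisfying Equation 1 has error at most $5\,\mu(d,\rho/L)$.*
- *(Lower Bound) If all $\rho_j\le1/2$, there is a class with $|\mathcal F|\le2^d$ on which every learner has expected error at least $\mu(d,\rho)/16$ for some $f^*\in\mathcal F$. This holds even if the learner knows $P$, $\rho$ and the labels of all visible inputs.*

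Let us interpret this result. If much of the target is covered by phrases that are rarely shared, the labels can depend on those phrases and the source will not reveal how. The theorem says that, up to the factor $L$, this is the only obstacle. The factor $L$ does not depend on $p$.

The learner in the upper bound needs to know neither $P$ nor $\rho$. The bound also survives an adversary who adds features to $S$, since that only strengthens Equation 1.

*Proof.* For the lower bound, take a family attaining $\mu(d,\rho)$. Each phrase costs at most $1/2$. Pack the phrases in order into groups of cost at most $1/2$, opening a new group only when necessary. Two consecutive groups cost more than $1/2$, so there are at most $4d$ groups.

Assign each covered input to the first group that covers it, and keep the (at most) $d$ groups of largest assigned mass. Together they carry mass at least $\mu(d,\rho)/4$. Let $\mathcal F$ contain all functions that are constant on the inputs of each kept group and zero elsewhere, and draw $f^*$ uniformly from $\mathcal F$. With probability at least $1/2$, a given group has no shared phrase. Then none of its inputs is visible, and the learner errs on each with probability $1/2$. This proves the lower bound.

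For the upper bound, take $L$ from Theorem 4 with $N=2d$. Put $u=\rho/L$ and $\varepsilon=\mu(d,u)$. Start with the measure $P'=P$. As long as some phrase satisfies

$$P'(T\subseteq\mathrm{supp}(X))>2\varepsilon u^T/d,$$

record $T$ and delete from $P'$ all inputs that contain it. At rates $u$, each phrase costs at most $1/2$. Suppose the recorded cost ever exceeded $d/2$. At the first such moment it would be at most $d$, and the covered mass would exceed $\varepsilon$, which is impossible. So the final cost is at most $d/2$, and the deleted mass is at most $\varepsilon$.

Let $f$ have error greater than $5\varepsilon$, and let $\mathcal A$ be its error set. Then $P'(\mathcal A)>4\varepsilon$. Under $P'$ conditioned on $\mathcal A$, each phrase $T$ lies in $\mathrm{supp}(X)$ with probability at most $u^T/(2d)$. By Theorem 4, some input in $\mathcal A$ is visible, except with probability $e^{-2d}$. A union bound over $\mathcal F$ finishes the proof. □

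### 3.2. A Large Deviation Spread Lemma

**Theorem 4.** *(Large Deviations) Let $x$ be a random subset of $[p]$ with $|x|\le r$. Let $N\ge1$ and $u_j>0$ satisfy*

$$\Pr[T\subseteq x]\le u^T/N\quad\text{for every nonempty }T.$$

*Let $t=\lceil\log_2(4r)\rceil$, let $q$ be the least even integer with $q\ge\max\{4,\,1+\log(rN)\}$, and let $L=128\,tq^2$. If $S$ has rates $\rho\ge Lu$, then with probability at least $1-e^{-N}$ it contains one of the possible values of $x$.*

The ordinary spread lemma finds one copy of $x$ inside a random set. The difficulty is that all the copies inside a given set might pass through a few features. We rule this out in three steps.

1. We find a copy in a way that creates little dependence on the features outside it (Lemma 5).
2. We average over random subsets, which spreads the copy over many features (Lemmas 6 and 7).
3. We show that, if failure were not exponentially unlikely, deleting a few features would destroy every copy (Lemma 8).

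**Lemma 5.** *(Sandwich) Suppose $|x|\le r$, $\Pr[T\subseteq x]\le u^T$ for all $T$, and $0<4u_j<1$. Put $w_j=1-(1-4u_j)^t$, with $t$ as above. There are jointly distributed sets $x^*,W,\widehat W$ such that:*

- *$x^*$ has the law of $x$, and both $W$ and $\widehat W$ have rates $w$;*
- *$\widehat W$ is independent of $x^*$, and $W\subseteq x^*\cup\widehat W$ always;*
- *$x^*\subseteq W$ with probability at least $3/4$.*

*Proof.* Let $V_1,\dots,V_t$ be independent with rates $v=4u$, and let $W_i=V_1\cup\dots\cup V_i$. Let $x_0$ be an independent copy of $x$, and let $W_0=\widehat W_0=\emptyset$. We construct $(x_i,\widehat W_i)$ from $x_0,V_1,\dots,V_i$ and fresh randomness. We maintain that $x_i$ and $\widehat W_i$ are independent with the laws of $x$ and $W_i$, that $W_i\subseteq x_i\cup\widehat W_i$, and that $A_i:=x_i\setminus W_i\subseteq x_0$.

Write $V=V_{i+1}$ and $Z=A_i\cup V$. Conditionally on $(W_i,Z)$, draw an independent copy $(x',\widehat W',V')$ of $(x_i,\widehat W_i,V)$. Set $x_{i+1}=x'$, $\widehat W_{i+1}=\widehat W'\cup V'$ and $A'=x'\setminus W_i$.

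The copy has the same joint law with $(W_i,Z)$ as the original. So the new pair has the required law, $W_i\subseteq x'\cup\widehat W'$, and $V\subseteq Z=A'\cup V'$. This gives $W_{i+1}\subseteq x_{i+1}\cup\widehat W_{i+1}$. Also $A_{i+1}=A'\setminus V\subseteq A'\cap A_i$, so all the invariants persist.

Now condition on $W_i$, and let $a$ be the law of $A_i$. Since $A_i\subseteq x_0$ and $x_0$ is independent of $W_i$, we have $\sum_{A\supseteq T}a(A)\le u^T$. The density of $Z$ with respect to the law of $V$ is

$$\xi(Z)=\sum_{A\subseteq Z}a(A)/v^A,$$

and $A'$ equals a given $A\subseteq Z$ with conditional probability $a(A)/(v^A\xi(Z))$. As $\Pr[A\subseteq Z\mid A_i]=v^{A\setminus A_i}$,

$$\mathbb E\big[\xi(Z)\,4^{|A'\cap A_i|}\,\big|\,A_i\big]=\sum_A\frac{a(A)}{u^{A\cap A_i}}\le\sum_{T\subseteq A_i}\frac{\sum_{A\supseteq T}a(A)}{u^T}\le2^{|A_i|}.$$

Take logarithms, apply Jensen's inequality, and average. The term $\mathbb E\log\xi(Z)$ is a relative entropy, so it is nonnegative. Hence $\mathbb E|A_{i+1}|\le\mathbb E|A_i|/2$, and $\mathbb E|A_t|\le1/4$. Take $(x^*,W,\widehat W)=(x_t,W_t,\widehat W_t)$. □

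**Lemma 6.** *(Moments) Let $\zeta_j$ be independent Bernoulli variables with means $\rho_j$, and let $\chi_T=\prod_{j\in T}(\zeta_j-\rho_j)$. For even $q\ge2$ and real coefficients $c(T)$, put*

$$f=\sum_Tq^{-|T|}c(T)\chi_T,\qquad B_T=\sum_{U:\,U\cap T=\emptyset}(2\rho/q)^U\,c(T\cup U)^2 .$$

*Then $\mathbb Ef^q\le(\max_TB_T)^{q/2-1}\sum_T(2\rho)^Tc(T)^2$.*

*Proof.* First take one variable $\chi=\zeta-\rho$ and vectors $a,b$ in a Euclidean space. The expression $\|a+\chi b/q\|^q$ is a polynomial in $\chi$. Its coefficient of $\chi^m$ has absolute value at most $\binom qm q^{-m}\|a\|^{q-m}\|b\|^m$. We have $\mathbb E\chi=0$, and $\mathbb E|\chi|^m\le\rho$ for $m\ge2$. Since $\sum_{m\ge2}1/m!<1$,

$$\begin{aligned}\mathbb E\|a+\chi b/q\|^q&\le\|a\|^q+\rho\|a\|^{q-2}\|b\|^2+\rho\|b\|^q\\&\le\big\|\big(a,\sqrt{2\rho/q}\;b\big)\big\|^q+\rho\|b\|^q.\end{aligned}$$

Both terms on the right are again $q$-th powers of Euclidean norms. So we may apply this inequality to one variable after another, which gives $\mathbb Ef^q\le\sum_T\rho^TB_T^{q/2}$. Finally,

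$$\sum_T\rho^TB_T=\sum_T\big((1+2/q)\rho\big)^Tc(T)^2\le\sum_T(2\rho)^Tc(T)^2.\qquad\square$$

**Lemma 7.** *(Smoothing) Let $0<\alpha\le1$, let $q\ge\log(1/\alpha)$ be even and positive, and let $\tau=1/(16q^2)$. Let $S'$ have rates $w/\tau$, where $0<w_j\le\tau$. Form $W$ by keeping each element of $S'$ independently with probability $\tau$. Suppose $g$ takes values in $[0,1]$ and*

$$\mathbb E[g(W)\mid T\subseteq W]\le2^{|T|}\alpha\quad\text{for all }T.$$

*Then $\bar g=\mathbb E[g(W)\mid S']$ satisfies $\mathbb E\bar g^q\le(e^2\alpha)^{q-2}\,\mathbb Eg$.*

*Proof.* The set $W$ has rates $w\le1/2$. Write any function of $W$ as $h=\sum_T\hat h(T)\chi_T$, with $\chi_T=\prod_{j\in T}(1_{j\in W}-w_j)$. Orthogonality gives

$$\sum_T(w/8)^T\hat h(T)^2\le\mathbb Eh^2. \tag{2}$$

Let $D_Tg$ be the iterated discrete derivative of $g$ in the coordinates $T$. Its coefficients are $\hat g(T\cup U)$ for $U$ disjoint from $T$. It is a signed sum of the $2^{|T|}$ restrictions of $g$ obtained by fixing $W\cap T=U$. Each restriction has mean at most

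$$2^{|T\setminus U|}\,\mathbb E[g\mid U\subseteq W]\le2^{|T|}\alpha.$$

So $4^{-|T|}D_Tg$ is bounded by 1 in absolute value and has $L_1$ norm at most $\alpha$.

Put $\sigma=1/(8q)$ and

$$M^2=\max_T\ 16^{-|T|}\sum_{U:\,U\cap T=\emptyset}(\sigma w)^U\,\hat g(T\cup U)^2.$$

We claim that $M\le e^2\alpha$. Let $T_0$ attain the maximum, let $h=4^{-|T_0|}D_{T_0}g$, and let

$$f=\sum_U\hat h(U)\,\chi_U\prod_{j\in U}\frac{\sigma}{1-w_j}.$$

Then $\mathbb E[hf]=M^2$. Apply Lemma 6 to $f$ at rates $w$. Its coefficients satisfy $|c(U)|\le4^{-|U|}|\hat h(U)|$. Hence

$$B_T\le16^{-|T|}\sum_{U:\,U\cap T=\emptyset}(\sigma w)^U\hat h(T\cup U)^2\le M^2.$$

By Equation 2, $\sum_U(2w)^Uc(U)^2\le\mathbb Eh^2\le\alpha$. So $\mathbb Ef^q\le M^{q-2}\alpha$, and Hölder's inequality gives

$$M^2\le\|h\|_{q/(q-1)}\|f\|_q\le\alpha^{1-1/q}\cdot M^{1-2/q}\alpha^{1/q}.$$

Therefore $M\le\alpha^{q/(q+2)}\le e^2\alpha$, as claimed.

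Next, $\bar g=\sum_T\tau^{|T|}\hat g(T)\prod_{j\in T}(1_{j\in S'}-w_j/\tau)$. Apply Lemma 6 at rates $w/\tau$, with $c(T)=(q\tau)^{|T|}\hat g(T)$. Since $2q\tau=\sigma$, we get $B_T\le(4q\tau)^{2|T|}M^2\le M^2$. Since $2q^2\tau=1/8$, Equation 2 bounds the remaining sum by $\mathbb Eg^2\le\mathbb Eg$. □

**Lemma 8.** *(Deletion) Let an event $\mathcal D$ have probability $e^{-D}$ for a set with rates $\rho$, and let $\rho'\le\rho/2$. A set $S'$ with rates $\rho'$ can be coupled with a random $S^\circ\in\mathcal D$ so that $\mathbb E|S'\setminus S^\circ|\le4D$.*

*Proof.* Give $S^\circ$ the law of the set with rates $\rho$ conditioned on $\mathcal D$. Let $a_j$ be the probability that $j\in S^\circ$ given the earlier coordinates. Generate coordinate $j$ of both sets by thresholding one fresh uniform variable. Then $j\in S'\setminus S^\circ$ has conditional probability $(\rho'_j-a_j)_+$.

This probability is zero unless $a_j<\rho_j/2$. In that case the binary relative entropy satisfies

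$$\mathrm{kl}(a_j\|\rho_j)\ge(\rho_j-a_j)^2/(2\rho_j)\ge\rho_j/8.$$

So the probability is always at most $4\,\mathrm{kl}(a_j\|\rho_j)$. By the chain rule, $\sum_j\mathbb E\,\mathrm{kl}(a_j\|\rho_j)=D$. □

*Proof of Theorem 4.* Take $x^*,W,\widehat W$ from Lemma 5, and let $\tau=1/(16q^2)$. Then $u\le w\le4tu$ and $w/\tau\le\rho/2$.

For each feature $i$, define $g_i(W\setminus\{i\})=\Pr[i\in x^*\mid W]$ on the event $i\in W$. For $T\not\ni i$, the sandwich gives

$$\Pr[i\in x^*,\ T\cup\{i\}\subseteq W]\le\sum_{U\subseteq T}\Pr[U\cup\{i\}\subseteq x^*]\,w^{T\setminus U}\le\frac{2^{|T|}\,w^{T\cup\{i\}}}N.$$

So $g_i$ satisfies the hypothesis of Lemma 7 with $\alpha=1/N$. Also,

$$\sum_iw_i\,\mathbb Eg_i=\mathbb E|x^*\cap W|\le r.$$

Let $\mathcal D$ be the event that a set contains no possible value of $x$, and let $e^{-D}$ be its probability at rates $\rho$. We may assume this is positive. Use Lemma 8 to couple $S'$, with rates $w/\tau$, to $S^\circ\in\mathcal D$. With fresh randomness, thin $S'$ to obtain $W$, and then draw $x^*$ from its conditional law given $W$. In this coupling,

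$$\Pr[i\in x^*\cap W\mid S',S^\circ]=\tau\,1_{i\in S'}\,\bar g_i,$$

where $\bar g_i$ depends only on $S'\setminus\{i\}$.

If $x^*\subseteq W$, then $x^*$ must meet $S'\setminus S^\circ$, because it is not contained in $S^\circ$. Put $\theta=e^3/N$ and use $\bar g_i\le\theta+\bar g_i^q/\theta^{q-1}$. This gives

$$\frac34\le\mathbb E\sum_{i\in S'\setminus S^\circ}\tau\bar g_i\le4D\tau\theta+\sum_i\frac{w_i\,\mathbb E\bar g_i^q}{\theta^{q-1}}\le4D\tau\theta+rNe^{-q-1},$$

where the last step is Lemma 7. The final term is less than $1/4$. Hence $D\ge1/(8\tau\theta)=2q^2N/e^3\ge N$. □

## 4. Transfer with Linear Predictors

We now let $X\in\mathbb R^p$ and $f^*(x)=\beta^\top x$, with $\beta\in[-1,1]^p$. Unlimited source labels reveal $\beta_S$, provided the source inputs span the shared coordinates. Let $\Sigma=\mathbb E[XX^\top]$ on the target, which we take as known from unlabeled data. Define

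$$\mathrm{Risk}(\hat\beta)=(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta),\qquad\lambda_j=-\log(1-\rho_j),\qquad\Lambda=\mathrm{diag}(\lambda_j).$$

### 4.1. The Exchange Rate

Let $Y\in\{-1,1\}$. Fix $0<b<1/\sqrt2$, and let $\mathcal K$ be the set of $\beta\in[-1,1]^p$ with $|\beta^\top X|\le b$ almost surely on the target.

**Definition.** The shared vocabulary is *worth $n$ labels* if the following holds for every prior on $\mathcal K$ and every bounded function $F(\beta)$. The minimum mean squared error for estimating $F$ from $(S,\beta_S)$ is at most that from $n$ independent labeled target examples.

**Theorem 9.** *(Exchange Rate) Suppose Assumptions 1 and 2 hold.*

- *(Sufficiency) If $n\Sigma\preceq(1-2b^2)\Lambda$, the shared vocabulary is worth $n$ labels. Moreover, for every class $\mathcal B\subseteq\mathcal K$, some zero-shot estimator has worst-case expected risk on $\mathcal B$ at most the minimax risk with $n$ labeled target examples.*
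- *(Necessity) If $\|X\|_1\le b$ almost surely and the shared vocabulary is worth $n$ labels, then $n\Sigma\preceq\mathrm{diag}(e^{\lambda_j}-1)$.*

The ratio between the two bounds tends to one as $b$ and the $\rho_j$ tend to zero. Under the first condition, any structure that makes $n$ target labels sufficient also makes zero-shot learning possible, with no loss in risk.

*Proof.* Give each $j\in S$ a number of *tokens* that is Poisson with mean $\lambda_j$, conditioned to be positive. Averaged over $S$, the counts are independent Poisson variables with means $\lambda_j$. Mark each token of $j$ with an independent sign of mean $\beta_j$, and split the tokens at random into $n$ batches. All this can be done from $(S,\beta_S)$, and the batches are independent given $\beta$.

Call $\mathrm{Var}(\mathbb E[F\mid O])$ the *gain* of an observation $O$. We show that one batch has at least the gain of one labeled example. Let $c=\mathrm{Cov}(\beta,F)$, $\bar\beta=\mathbb E\beta$ and $\gamma=c^\top\Sigma c$. Since $Y$ is binary, a labeled example has gain

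$$\mathbb E\,\frac{(c^\top X)^2}{1-(\bar\beta^\top X)^2}\le\frac{\gamma}{1-b^2}.$$

For a batch, put $a=\Sigma c$. Let $G$ be the sum of $(na_j/\lambda_j)(Z-\bar\beta_j)$ over its tokens, where $j$ is the token's feature and $Z$ its sign. Then $\mathbb E[G\mid\beta]=a^\top(\beta-\bar\beta)$, so $\mathrm{Cov}(F,G)=\gamma$. By the law of total variance and Cauchy–Schwarz,

$$\mathrm{Var}(G)\le\mathbb E(c^\top\Sigma\beta)^2+n\,c^\top\Sigma\Lambda^{-1}\Sigma c\le b^2\gamma+(1-2b^2)\gamma.$$

If $\gamma>0$, the gain of the batch is at least $\gamma^2/\mathrm{Var}(G)\ge\gamma/(1-b^2)$. If $\gamma=0$, there is nothing to prove.

Now replace the $n$ labeled examples by the $n$ batches, one at a time. Conditioning on the other $n-1$ observations only changes the prior. So no replacement increases the mean squared error, and the vocabulary is worth $n$ labels.

For the minimax claim, consider estimators that map the countably many outcomes of the batches into $[-1,1]^p$. They form a compact convex set, on which the risk is convex and continuous. By the minimax theorem [Fan, 1953], their minimax risk on $\mathcal B$ is the supremum of the Bayes risks over finitely supported priors. Applying the comparison above to each coordinate of $\Sigma^{1/2}\beta$ bounds each such Bayes risk by the supervised one.

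For necessity, fix $u\in\mathbb R^p$ and a small $\delta$. Draw a uniform sign $F_0$, and then independent signs $\beta_j$ with means $\delta u_jF_0$. Every such $\beta$ lies in $\mathcal K$. Take $F=\mathbb E[F_0\mid\beta]$, which has the same gains as $F_0$. The gain of $(S,\beta_S)$ is $\delta^2\sum_j\rho_ju_j^2+o(\delta^2)$.

For the labeled sample, let $A=n\Sigma$, $v=(I+A)^{-1}u$ and $G=\sum_{i\le n}Y_i\,v^\top X_i$. Write $h=u^\top A(I+A)^{-1}u$. Then $\mathbb E[F_0G]=\delta h$. Since $\mathbb E[\beta\beta^\top]=I+O(\delta^2)$,

$$\mathbb EG^2\le v^\top(A+A^2)v+O(\delta^2)=h+O(\delta^2).$$

So the gain is at least $\delta^2h-o(\delta^2)$. Letting $\delta\to0$ gives $I-(I+A)^{-1}\preceq\mathrm{diag}(\rho_j)$. Equivalently, $A\preceq\mathrm{diag}(\rho_j/(1-\rho_j))$, which is the claim. □

### 4.2. Training with Finite Source Data

Labels may now be real valued. Let $\tilde\beta_S$ be an estimate from the source, such as least squares. Following Horvitz and Thompson [1952], set $z_j=\tilde\beta_j/\rho_j$ for $j\in S$, and $z_j=0$ otherwise. For a subspace $\mathcal U$ chosen independently of $S$ and of the source data, define

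$$\hat\beta\in\arg\min_{\beta'\in\mathcal U}\ (\beta'-z)^\top\Sigma(\beta'-z). \tag{3}$$

**Theorem 10.** *(Generalization) Suppose Assumptions 1 and 2 hold and $n\Sigma\preceq\Lambda$. Suppose that, given $S$, the estimate $\tilde\beta_S$ is unbiased with covariance at most $v\,\mathrm{diag}(\rho_j/\lambda_j)_{j\in S}$. If $\mathcal U$ has dimension $k$, the estimator in Equation 3 satisfies*

$$\mathbb E[\mathrm{Risk}(\hat\beta)]\le\min_{\beta'\in\mathcal U}\mathrm{Risk}(\beta')+\frac{(1+v)k}{n}.$$

In contrast with the multi-view analysis, $\mathcal U$ need not contain the optimal predictor, and there is no rank condition. For rarely shared features $\rho_j/\lambda_j\approx1$, so their coefficients are needed only to constant precision.

*Proof.* We have $\mathbb Ez=\beta$. Since $(1-\rho_j)/\rho_j\le1/\lambda_j$, the law of total covariance gives $\mathrm{Cov}(z)\preceq(1+v)\Lambda^{-1}$. Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}\mathcal U$. Then

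$$\mathrm{Risk}(\hat\beta)=\|(I-\Pi)\Sigma^{1/2}\beta\|^2+\|\Pi\Sigma^{1/2}(z-\beta)\|^2.$$

The first term is the minimum risk in $\mathcal U$. The second has mean at most $(1+v)\,\mathrm{trace}(\Pi\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2})\le(1+v)k/n$. □

## 5. Examples

We close by evaluating the bounds in four cases. In the first three, all features have the same rate $\rho$, and $s=\rho p$ is the expected size of the shared vocabulary.

**Example 1.** *(Topic Models)* Draw a word distribution $\theta$ from an arbitrary law, and then draw $r$ words independently from $\theta$. Suppose $\theta_j\le1/m$ always, $\mathbb E\theta_j\le C/p$, and $\rho m\ge Lr$. With $u=\rho/L$, a phrase $T$ has target mass at most

$$(Cr/p)(r/m)^{|T|-1}\le\frac{Cr}{pu}\,u^{|T|}.$$

So Theorem 3 gives error at most $5CL\,dr/s$. Up to logarithms, this is the usual bound for $s/r$ labeled target documents. It holds for any number of topics and any class of $2^d$ classifiers containing $f^*$, even though only about a $\rho^r$ fraction of the target may be visible.

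**Example 2.** *(Collocations)* Let $r=2$ and $s\ge1$. If the input is a uniformly random pair of words, then $\mu(d,\rho)\le4d/s$. If it is one of $p/2$ fixed disjoint pairs, chosen uniformly, then $\mu(d,\rho)\ge\min\{1,d/(\rho s)\}$. The word frequencies are identical, yet fixed collocations reduce the value of the vocabulary by a factor of order $\rho$.

**Example 3.** *(A Logarithm Is Necessary)* Let the input contain one uniform word from each of $r$ disjoint blocks of size $m\ge r$, and let $\rho=(\log r)/(2m)$. As $r\to\infty$, with probability tending to one some block has no shared word. Then no input is visible, and the two constant classifiers cannot be told apart. But $\mu(1,\rho/L)\le2L/\log r$. So Theorem 3 is false with $L=o(\log r)$. We do not know whether the additional factor $\log^2(2dr)$ is needed.

**Example 4.** *(Linear Bags of Words)* Let $X_j\ge0$ and $\sum_jX_j=1/2$, and let $\pi_j=2\,\mathbb EX_j>0$ be the word frequencies. Cauchy–Schwarz gives $\Sigma\preceq\mathrm{diag}(\pi_j)/4$. So Theorem 9 applies with $b=1/2$ and $\lambda_j=n\pi_j/2$, for which $\mathbb E|S|\le n/2$. Thus $n/2$ shared words are worth $n$ target labels, whatever the dependence among the words. This includes the regime in which most target documents contain no shared word at all.

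## References

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

T. Bell. The Park–Pham theorem with optimal convergence rate. *Electronic Journal of Combinatorics*, 2023.

S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, 2007.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. In *AISTATS*, 2010.

J. Blitzer, D. Foster, and S. Kakade. Zero-shot domain adaptation: A multi-view approach. Technical Report TTI-TR-2009-1, 2009.

J. Blitzer, S. Kakade, and D. Foster. Domain adaptation with coupled subspaces. In *AISTATS*, 2011.

M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. Preprint, 2024.

G. Druck, G. Mann, and A. McCallum. Learning from labeled features using generalized expectation criteria. In *SIGIR*, 2008.

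Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.

K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.

S. Guo, J. Wildberger, and B. Schölkopf. Out-of-variable generalization for discriminative models. arXiv:2304.07896, 2023.

S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. In *NeurIPS*, 2019.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 1952.

S. Janson. Poisson approximation for large deviations. *Random Structures and Algorithms*, 1990.

P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the AMS*, 2024.

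N. Keller, N. Lifshitz, and O. Marcus. Sharp hypercontractivity for global functions. Preprint, 2023.

J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

E. Krupka and N. Tishby. Generalization from observed to unobserved features by clustering. *Journal of Machine Learning Research*, 2008.

O.-R. Kwon and D. Ham. Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403, 2026.

A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the AMS*, 2024.

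A. Rao. Coding for sunflowers. *Discrete Analysis*, 2020.
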